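# The Relaxed Constrained Shortest Path Problem: A Randomized Strongly Polynomial Algorithm with Expected Time $m(\log m)^{O(\log\log m)}$

Claude

*Autonomous unpublished manuscript*

**Abstract:** The constrained shortest path (CSP) problem asks for a cheapest $s$-$t$ path whose delay does not exceed a bound $T$. Xiao, Thulasiraman, Xue and Jüttner solved the Lagrangian dual of its linear relaxation in $O((m+n\log n)^2)$ time on a network with $n$ nodes and $m$ links. We give a strongly polynomial Las Vegas algorithm that solves the relaxation and its dual exactly in expected time $m(\log m)^{O(\log\log m)}$. It applies to every directed network with positive real costs and delays and one delay constraint. If either the costs or the delays are integers at most $U$, a variant takes expected time $O(m\log^{12}m\,\log(mU))$, with the other metric still arbitrary positive reals. Time is measured in arithmetic operations. Both results follow from a reduction of a parametric shortest path problem to polylogarithmically many smaller ones.

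**Keywords:** Constrained shortest path problem, Lagrangian relaxation, parametric search, strongly polynomial algorithm, randomized algorithm.

## I. Introduction

A shortest path can be computed in nearly linear time, but one additive side constraint makes the problem NP-hard. The resulting CSP problem is a basic model of quality of service routing. Its linear relaxation, RELAX-CSP, yields a lower bound and a feasible path, and is often the first step of an exact or approximate method. We study how much more expensive this relaxation is than one shortest path computation.

Handler and Zang [8] solved the dual of the relaxation by repeated shortest path computations. Their method was found again in [10] and is known as LARAC. Jüttner [9] proved it strongly polynomial. When both metrics are integral, LARAC and binary search need a number of iterations logarithmic in the network size and the data [15, 17]. For unrestricted data, Xiao, Thulasiraman, Xue and Jüttner [17, Theorem 10] obtained the deterministic bound $O((m+n\log n)^2)$ from Megiddo's parametric search [13].

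The parallel form of parametric search [14] turns a comparison-addition shortest path algorithm of work $W$ and depth $D$ into an $\tilde O(W+Dm)$ algorithm for the dual. Here $\tilde O$ hides polylogarithmic factors. The Bellman-Ford algorithm gives $\tilde O(mn)$, and [2] develops this approach for the related minimum ratio cycle problem. New strongly polynomial work-depth tradeoffs appear in [6, 11], but all tradeoffs known to us leave a polynomial factor over $m$ on sparse networks. The recent fast algorithms for negative real weights [7] and for minimum cost flow with integral data [16] address problems without a side constraint.

We prove two results for positive costs and delays and a single constraint.

* For real data, RELAX-CSP and its dual can be solved in expected time $m(\log m)^{O(\log\log m)}$ (Theorem 3). The factor multiplying $m$ grows more slowly than $2^{(\log m)^\varepsilon}$ for every $\varepsilon>0$.
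* If just one of the metrics consists of integers at most $U$, expected time $O(m\log^{12}m\,\log(mU))$ suffices (Theorem 4). This is near-linear for hop constraints and for polynomially bounded integer delays, whatever the costs.

Both algorithms are randomized and always return an exact optimum.

Several ingredients have earlier sources. Solving a random unsolved subproblem while only testing the others is the principle of Chan's optimization technique [3]. Our use of sampled nodes to control all pairs resembles Fineman's betweenness reduction [4]. The decomposition in Section III draws on ball growing [12], on the sampling of ball sizes in [1], and on the overlapping clusters of the path covers in [5]. Our contribution is the reduction in Theorem 2 and the two recursions built on it.

Section II defines the problem and the basic search operations. Section III gives the decomposition, and Section IV the reduction. Section V treats real data, and Section VI the case of one integral metric. Section VII summarizes the results.

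## II. The RELAX-CSP Problem and the Search for the Multiplier

Let $G=(V,E)$ be a directed network with distinct nodes $s,t$. Each link $e$ has a cost $c_e>0$ and a delay $d_e>0$. We assume that there are no loops, that every node is reachable from $s$, and that some $s$-$t$ path has delay at most $T$. For a walk $P$, let $c(P)$ and $d(P)$ be its total cost and delay. The *line* of $P$ is the function $c_\lambda(P)=c(P)+\lambda d(P)$.

**RELAX-CSP:** Find a convex combination of $s$-$t$ paths that has minimum cost subject to having delay at most $T$.

**DUAL-RELAX-CSP:** Maximize $L(\lambda)=\min_P c_\lambda(P)-\lambda T$ over $\lambda\ge0$, where $P$ ranges over the $s$-$t$ paths.

We charge unit time for an arithmetic operation, a comparison, or a uniform random choice from a set of polynomial size.

We first bound the degrees. Replace each node by a directed chain with one node per incident link, attaching the entering links before the leaving ones. Chain links have zero cost and delay. The source becomes the first node of the chain of $s$, and the sink the last node of the chain of $t$. This preserves $L$. The network now has $N=2m$ nodes, all in-degrees and out-degrees are at most two, and every cycle has positive cost. Assume $N\ge4$ and put $\ell=\lceil\log_2N\rceil$. Dijkstra's algorithm takes $O(h\ell)$ time on an induced subgraph with $h$ nodes.

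Let $d^+(\lambda)$ and $d^-(\lambda)$ be the least and greatest delay of a $c_\lambda$-minimal $s$-$t$ path. Each is found by Dijkstra's algorithm with lexicographic labels. The right derivative of $L$ is $d^+-T$, and for $\lambda>0$ the left derivative is $d^--T$. The smallest maximizer of $L$ is therefore
$$\lambda^*=\min\{\lambda\ge0: d^+(\lambda)\le T\}.$$
If $d^+(0)\le T$, a cheapest path is feasible and we are done. We assume from now on that $\lambda^*>0$, so that $\lambda^*$ is a breakpoint of $L$.

**Claim 1:** Each of the following takes $O(N\ell)$ time: (a) deciding whether $\lambda\le\lambda^*$ for a given $\lambda>0$; (b) finding a number greater than $\lambda^*$; (c) solving RELAX-CSP when $\lambda^*$ is known.

***Proof:*** (a) By concavity, $\lambda\le\lambda^*$ exactly when $d^-(\lambda)>T$.

(b) Compute a tree of paths from $s$ that minimize delay first and cost second. Let $c'_e,d'_e$ be the reduced costs and delays with respect to this tree. Then $d'_e\ge0$, and $c'_e\ge0$ whenever $d'_e=0$. Let $\bar\lambda$ be the maximum of $0$ and the numbers $-c'_e/d'_e$ with $d'_e>0$. The tree path to $t$ is feasible and $c_{\bar\lambda}$-minimal, so $\lambda^*<\bar\lambda+1$.

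(c) Take $c_{\lambda^*}$-minimal paths with delays $d^-(\lambda^*)>T$ and $d^+(\lambda^*)\le T$. Their convex combination with delay $T$ has cost $L(\lambda^*)$. It is optimal by weak duality. ■

We describe the search for an arbitrary *hidden point* $\xi$. It maintains an interval $I=[\alpha,\beta]$ with $\alpha\le\xi<\beta$. A *query* at an interior point $\lambda$ decides whether $\lambda\le\xi$ and replaces the appropriate endpoint by $\lambda$. The main search has $\xi=\lambda^*$ and starts from $[0,\bar\lambda+1]$. Section VI also uses other hidden points.

A *task* is a requirement $I\subseteq J$, where $J$ is a fixed closed interval containing $[\xi,\xi+\varepsilon]$ for some $\varepsilon>0$. The algorithm need not know $J$. For example, making a given piecewise linear function affine on $I$ is a task: $J$ is the domain of its piece immediately to the right of $\xi$. Making finitely many such functions affine is also a task. A completed task remains completed as $I$ shrinks.

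All bounds on expectations below hold conditionally on the preceding history. They can therefore be multiplied when procedures are nested.

**Claim 2** (compare [3])**:** Given $q$ tasks, repeatedly choose an uncompleted one uniformly at random and complete it. All are completed after an expected $O(1+\log q)$ choices, whatever additional shrinking of $I$ occurs.

***Proof:*** Write $J_i=[a_i,b_i]$. The uncompleted tasks form the union of $\{i:a_i>\alpha\}$ and $\{i:b_i<\beta\}$, and neither set ever grows. Suppose that the first set is the larger and has $g$ elements. With probability at least $1/4$, we choose one of its $\lceil g/2\rceil$ elements with largest $a_i$. Completing that task leaves fewer than $g/2$ elements in the set. The other case is symmetric. Each set can be halved at most $1+\log_2q$ times. ■

**Claim 3:** Given families of lines with $q$ lines in total, we can make the minimum of every family affine on $I$ with $O(\log(2q))$ queries and $O(q\log(2q))$ further time.

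***Proof:*** Compute the lower envelopes, sort all their breakpoints, and locate $\xi$ among them by binary search. ■

The next claim provides fixed link lengths under which all relevant minimal paths are approximately shortest.

**Claim 4:** With an expected $O(\ell)$ queries and $O(N\ell^2)$ further time, we can shrink $I$ to an interval $I_0$, with midpoint $\lambda_0$, such that
$$c_\lambda(P)\le c_\lambda(Q)\quad\Longrightarrow\quad c_{\lambda_0}(P)\le4c_{\lambda_0}(Q) \tag{1}$$
for all simple paths $P,Q$ and all $\lambda$ interior to $I_0$.

***Proof:*** Consider the numbers $2^jc_e/d_f$, where $e,f$ are original links and $|j|\le\ell+1$. Excluding one of them from the interior of $I$ is a task that needs one query. Sort the numerators $2^jc_e$. Two binary searches for each $f$ then allow us to count and sample the numbers interior to $I$ in $O(N\ell)$ time. By Claim 2, all are excluded within the stated bounds. Let $I_0=[\alpha,\beta]$ be the result.

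If $\beta\le2\alpha$, then $c_\lambda$ and $c_{\lambda_0}$ are within a factor of two, and (1) follows.

Suppose $\beta>2\alpha$. For each ratio $r=c_e/d_f$, the interval $(\alpha,\beta)$ is disjoint from $[r/(2N),2Nr]$, since otherwise it would lie between $2^jr$ and $2^{j+1}r$ for some $j$. The hypothesis of (1) implies
$$\max\{c(P),\lambda d(P)\}\le2\max\{c(Q),\lambda d(Q)\}. \tag{2}$$
For $\lambda>0$, the truth of (2) can change only at $c(P)/(2d(Q))$ or $2c(Q)/d(P)$, when these are positive and finite. The cost or delay of a simple path is within a factor $N$ of its largest term. Each of these two points therefore lies in one of the intervals $[r/(2N),2Nr]$. Hence (2) also holds at $\lambda_0$, which gives (1). ■

We apply Claim 4 once, at the start. Every later interval lies in $I_0$. From now on, *length* and *distance* refer to the fixed weights $c_{\lambda_0}$.

## III. A Decomposition that Cuts Minimal Paths into Few Pieces

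An acyclic network can be divided in the middle of a topological order, and every path then has at most two pieces. In a general network we obtain a similar division by allowing a small overlap. Put $p=408\ell(\ell+2)+3$.

**Theorem 1:** Let $C\subseteq V$ have $h\ge2$ nodes. In expected time $O(h\ell^2)$, and without queries, we can find at most three sets with union $C$ such that:

1. each set has at most $11h/12$ nodes, and their sizes sum to at most $(1+2/\ell)h$;
2. for every $\lambda$ interior to $I_0$, every $c_\lambda$-minimal path of $G[C]$ can be cut, by removing links, into at most $p$ subpaths, each contained in one of the sets.

***Proof:*** Suppose first that no strongly connected component of $G[C]$ has more than $h/2$ nodes. Some prefix of a topological order of the components has between $h/4$ and $3h/4$ nodes. This prefix and its complement suffice.

Otherwise, let $\operatorname{dist}$ denote distance in $G[C]$, and consider the metric
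$$r(u,v)=\operatorname{dist}(u,v)+\operatorname{dist}(v,u),$$
which may take the value $\infty$. Let $\rho(v)$ be the least radius of a closed $r$-ball about $v$ with more than $h/2$ nodes. The minimum $\rho_{\min}$ of these radii is finite. It is positive because cycles have positive length.

*a) Finding two separated sets.* We repeat the following attempt until it succeeds.

Choose $z\in C$ uniformly and put $\rho=\rho(z)$. The attempt fails if $\rho=\infty$. Say that $v$ is *far from* $u$ if $\operatorname{dist}(u,v)\ge\rho/4$. Sample $\Theta(\ell)$ nodes independently and uniformly. Let $S_0$ consist of the nodes $u$ such that at least one tenth of the samples are far from $u$. The attempt fails if $|S_0|<h/7$.

Put $\delta=\rho/(4(\ell+2))$ and $B(S,x)=\{v:\operatorname{dist}(S,v)\le x\}$. For $j=0,1,\ldots$ we maintain
$$|B(S_j,j\delta)|\ge h/7. \tag{3}$$
The attempt succeeds as soon as
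$$|B(S_j,(j+1)\delta)|\le11h/12. \tag{4}$$
If (4) is false and $|S_j|=1$, the attempt fails. If (4) is false and $|S_j|>1$, divide $S_j$ as evenly as possible into two parts. One part has a ball of radius $(j+1)\delta$ with more than $11h/24$ nodes. Taking it as $S_{j+1}$ preserves (3). We always have $j\le\ell$, so an attempt needs $O(\ell)$ runs of Dijkstra's algorithm.

We show that an attempt succeeds with probability at least $1/4$. With probability more than $1/2$, the node $z$ lies in a fixed ball attaining $\rho_{\min}$, and then $\rho\le2\rho_{\min}$. In that case every $u$ has at least $h/2$ nodes $v$ with $r(u,v)\ge\rho/2$. So at least $h^2/4$ ordered pairs are far. By averaging, at least $h/7$ nodes each have at least $h/8$ nodes far from them.

By Hoeffding's inequality and a union bound, with probability at least $1/2$ all sampled fractions are within $1/60$ of the true fractions. Then $|S_0|\ge h/7$, and every node of $S_0$ has at least $h/12$ nodes far from it. Since $(j+1)\delta<\rho/4$, a singleton $S_j$ satisfies (4). Thus the attempt succeeds.

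*b) The three sets.* Take any successful attempt. Put
$$\phi(v)=\min\{\operatorname{dist}(S_j,v),\rho\},\qquad \psi(v)=r(z,v),\qquad \eta=\delta/\ell.$$
Choose $\theta\in\{j\delta+i\eta:0\le i<\ell\}$ so that at most $h/\ell$ nodes have $\theta<\phi\le\theta+\eta$. Choose $\theta'\in\{\rho+i\eta:0\le i<\ell\}$ so that at most $h/\ell$ nodes have $\theta'<\psi\le\theta'+\eta$. Define
$$C_1=\{\psi\le\theta'+\eta,\ \phi\le\theta+\eta\},\quad C_2=\{\psi\le\theta'+\eta,\ \phi>\theta\},\quad C_3=\{\psi>\theta'\}.$$
These sets cover $C$, and their sizes sum to at most $h+2h/\ell$. By (4), (3) and the definition of $\rho$, their sizes are at most $11h/12$, $6h/7$ and $h/2$, respectively.

*c) Cutting a path.* Let $P$ be $c_\lambda$-minimal in $G[C]$ and not contained in $C_3$. Let $u$ and $v$ be its first and last nodes outside $C_3$. The parts before $u$ and after $v$ account for at most two pieces. Since $\psi(u),\psi(v)\le2\rho$, we have $\operatorname{dist}(u,v)\le4\rho$. By (1), the subpath $P'$ from $u$ to $v$ has length at most $16\rho$.

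The functions $\phi$, $\operatorname{dist}(z,\cdot)$ and $-\operatorname{dist}(\cdot,z)$ are finite on $P'$. Along a link, each increases by at most the length of that link. The values of each at $u$ and $v$ differ by at most $2\rho$. Each therefore has total increase at most $16\rho$ and total decrease at most $18\rho$. Their combined total variation on $P'$ is at most $102\rho$.

Cut $P'$ greedily into maximal subpaths of combined variation at most $\eta$. Every piece but the last, together with the following link, has variation greater than $\eta$. So there are at most $1+102\rho/\eta=p-2$ pieces. On each piece, both $\phi$ and $\psi$ vary by at most $\eta$. A piece not contained in $C_3$ thus has $\psi\le\theta'+\eta$ throughout. It lies in $C_1$ if it has a node with $\phi\le\theta$, and in $C_2$ otherwise. ■

## IV. A Reduction to Polylogarithmically Many Smaller Problems

A *forward label problem* $(X,f)$ consists of a set $X\subseteq V$ and an initial label $f_u$ for each $u\in X$. A label is an affine function of $\lambda$ or is identically $\infty$. Let $D^X_\lambda(u,v)$ be the minimum of $c_\lambda$ over the $u$-$v$ paths in $G[X]$, and put
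$$F_v(\lambda)=\min_{u\in X}\{f_u(\lambda)+D^X_\lambda(u,v)\}. \tag{5}$$
A *backward* problem is defined with all links reversed. We describe forward problems, and every statement has a backward counterpart.

A node $v$ is *settled* if $F_v$ is affine on $I$ or is infinite. To *solve* the problem is to shrink $I$ until all nodes are settled. A problem with at most one node is already solved. The *point problem at $x$* has $f_x=0$ and all other labels infinite.

A finite $F_v$ is concave, so it is affine on $I$ exactly when
$$F_v(\alpha)+F_v(\beta)=2F_v((\alpha+\beta)/2).$$
Three runs of Dijkstra's algorithm therefore identify all settled nodes without a query. The optimal paths at the midpoint give their lines. We call this *testing* the problem.

**Claim 5:** Let $Y$ be the set of unsettled nodes of $(X,f)$. With $O(\ell)$ queries and $O(|X|\ell)$ further time, we can form a *residual problem* $(Y,g)$ whose solution also solves $(X,f)$.

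***Proof:*** For $v\in Y$, take the minimum of $f_v$ and the functions $F_u+c_\lambda(uv)$ over links $uv$ with $u\in X\setminus Y$. Claim 3 makes each finite minimum a line on $I$. Let $g_v$ be that line, or $\infty$ if the minimum is infinite.

Fix $\lambda\in I$ and $v\in Y$. Since $g_u\ge F_u$ for all $u\in Y$, the residual value at $v$ is at least $F_v$. Conversely, take a path attaining (5), and let $u$ begin its maximal final segment inside $Y$. Either the path starts at $u$ or the preceding node is settled. Hence $g_u$ is at most the value of the path up to $u$, and the residual value is at most $F_v$. ■

Fix a problem $(X,f)$ with $h$ nodes and an integer $k$ with $1\le k<h$. Build a tree of *clusters* with root $X$ by applying Theorem 1 to every cluster with more than $k$ nodes, discarding empty sets. The depth is at most $8\ell$. The clusters on any one level have total size at most $(1+2/\ell)^{8\ell}h=O(h)$. The construction takes expected time $O(h\ell^3)$.

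Call a cluster *ready* if every point problem on it, forward or backward, has at most $k$ unsettled nodes. Leaves are ready, and a ready cluster stays ready as $I$ shrinks.

The algorithm in Fig. 1 makes the clusters below the root ready, from the bottom up. For this purpose it draws $\lceil a\ell h/k\rceil$ independent uniform *pivots* from each nonleaf cluster, where $a$ is a sufficiently large constant. The *pivot problems* of a cluster are its forward and backward point problems at these pivots.

```
Procedure REDUCE(X, f, k)
  build the cluster tree and draw the pivots
  for each level below the root, deepest first
    while a pivot problem on this level is unsolved
      choose one uniformly at random and apply COMBINE to it
  COMBINE(X, f)
  (after an abort, restart with the current interval)

Procedure COMBINE(C, f)
  y := f
  repeat p times
    for each child C' of C: SETTLE(C', y restricted to C')
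    update y as in Claim 7

Procedure SETTLE(C, f)
  while (C, f) has an unsettled node
    choose an unsettled node x uniformly at random
    test the point problem at x on C in the opposite direction
    if it has more than k unsettled nodes then abort
    solve its residual problem                              (*)
    make F_x affine by Claim 3
```

Fig. 1. The reduction

We call the residual problems in line (\*) the *subproblems*. Each has at most $k$ nodes, and its finite initial labels are lines of walks with at most $N$ links. The bounds in this section exclude the cost of solving the subproblems, and hold for any method of solving them.

**Claim 6:** SETTLE either solves $(C,f)$ or aborts, and it does not abort if $C$ is ready. In expectation it uses $O(\ell)$ subproblems, $O(\ell^2)$ queries and $O(|C|\ell^2)$ further time.

***Proof:*** After line (\*), Claim 5 shows that every finite $D^C_\lambda(u,x)$ is affine on $I$. One test supplies these lines. By (5), $F_x$ is now the minimum of at most $|C|$ known lines, so Claim 3 settles $x$. Claim 2 bounds the expected number of iterations by $O(\ell)$. Each iteration uses at most one subproblem, $O(\ell)$ queries and $O(|C|\ell)$ time. Readiness excludes an abort by definition. ■

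**Claim 7:** COMBINE either solves $(C,f)$ or aborts, and it does not abort if the children of $C$ are ready. In expectation it uses $O(\ell^3)$ subproblems, $O(\ell^4)$ queries and $O(|C|\ell^4)$ further time.

***Proof:*** In each round, the calls to SETTLE give every node one value for each child containing it. Each value is a line or $\infty$. The new label $y_v$ is the minimum of the values at $v$ and, for each link $uv$ of $G[C]$, the values at $u$ increased by $c_\lambda(uv)$. One application of Claim 3 makes all finite new labels affine on $I$.

On the current interval the labels never increase, and $y_v\ge F_v$ always holds. Consider a path from $u$ to $v$ made of at most $j$ pieces, each inside a child, joined by single links and possibly followed by one more link. After round $j$, the label $y_v$ is at most $f_u$ plus the line of this path. Indeed, after round $j-1$ the corresponding bound holds at the first node of the last piece, by induction or by the initialization. The call on that piece's child carries the bound to the end of the piece. The update carries it across the following link.

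Theorem 1 now gives $y_v=F_v$ in the interior of $I$ after $p$ rounds. Equality at the endpoints follows by continuity. The bounds follow from Claim 6 and $p=O(\ell^2)$. ■

**Claim 8:** With probability at least $1/2$, the pivots have the following property: every nonleaf cluster is ready whenever its pivot problems are solved.

***Proof:*** Fix a nonleaf cluster $C$ and a node $x\in C$. For $u\in C$, let $[a_u,b_u]$ be the domain of the piece of $D^C_\lambda(x,u)$ immediately to the right of $\xi$. If the function is infinite, take $[0,\infty)$. These intervals do not depend on the pivots.

Put $k'=\lfloor k/2\rfloor+1\le|C|$, and fix $k'$ nodes with largest $a_u$. The probability that none of them is a pivot is at most
$$(1-k'/|C|)^{a\ell h/k}\le e^{-a\ell/2}.$$
Suppose that one of them, $z$, is a pivot. Once the backward point problem at $z$ is solved, $D^C_\lambda(x,z)$ is affine on $I$ or infinite, so $\alpha\ge a_z$. At most $k'-1$ nodes then have $a_u>\alpha$.

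The same argument for $k'$ nodes with smallest $b_u$ leaves at most $k'-1$ nodes with $b_u<\beta$. Thus the forward point problem at $x$ has at most $2(k'-1)\le k$ unsettled nodes. The backward problem is symmetric. There are $O(h\ell)$ pairs $(C,x)$, so a union bound proves the claim when $a$ is large enough. ■

**Theorem 2:** There is an integer $A=\Theta(\ell^6)$, with $A\ge2$, such that the following holds for all $h\le N$ and all integers $1\le k\le h$. A label problem with at most $h$ nodes can be solved using, in expectation, at most $A$ subproblems with at most $k$ nodes each, at most $A$ queries, and at most $Ah^2/k$ further time.

***Proof:*** A problem with at most $k$ nodes can be treated as a leaf and passed to SETTLE. Otherwise, we may take $h$ to be its number of nodes and run REDUCE.

Testing all pivot problems on one level takes $O(\ell^2h^2/k)$ time. There are polynomially many of them in $N$, so Claim 2 gives an expected $O(\ell)$ choices per level. One attempt thus makes an expected $O(\ell^2)$ such tests and calls to COMBINE. By Claim 7, it uses an expected $O(\ell^5)$ subproblems, $O(\ell^6)$ queries and $O(\ell^4h^2/k+\ell^6h)$ further time. An abort only ends the attempt early.

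Suppose the event of Claim 8 occurs. By induction from the deepest level, the children of a cluster are ready whenever COMBINE is called on it. The attempt then does not abort. The expected number of attempts is therefore at most two. Any attempt that does not abort solves $(X,f)$, by Claim 7. ■

## V. A Strongly Polynomial Algorithm for Real Costs and Delays

The bound $A$ on the number of subproblems does not depend on the ratio $h/k$. A larger ratio costs only additional testing time. Deeper in the recursion the problems are much smaller than the network, so more testing is affordable. We can therefore let the ratio grow doubly exponentially with the depth.

**Theorem 3:** For a directed network with $m$ links and positive real costs and delays, RELAX-CSP and DUAL-RELAX-CSP can be solved exactly by a strongly polynomial Las Vegas algorithm in expected time
$$m(\log m)^{O(\log\log m)}.$$
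More precisely, it uses an expected $(\log m)^{O(\log\log m)}$ shortest path computations and $O(m\log^{13}m)$ further operations.

***Proof:*** Take $\xi=\lambda^*$, apply Claim 4, and solve the forward point problem at $s$ on $V$. Then $L$ is affine on $[\alpha,\beta]$, while its breakpoint $\lambda^*$ satisfies $\alpha\le\lambda^*<\beta$. Hence $\lambda^*=\alpha$, and Claim 1(c) gives the primal solution.

To solve the point problem, put
$$h_i=\frac{N}{A^i\,2^{2^i-1}},\qquad\text{so that}\qquad h_0=N,\quad \frac{h_i}{h_{i+1}}=A\,2^{2^i}.$$
At recursion depth $i$, apply Theorem 2 with $k=\max\{1,\lfloor h_{i+1}\rfloor\}$. Problems at depth $i$ have at most $\max\{1,h_i\}$ nodes. At depth $R=\lceil\log_2\ell\rceil$ we have $h_R<2$, so all problems there are already solved.

The expected number of problems at depth $i$ is at most $A^i$. Since $k\ge h_{i+1}/2$, their total expected time apart from queries is at most
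$$A^i\cdot\frac{2Ah_i^2}{h_{i+1}}=4A^2N.$$
Summing over $i<R$ gives $O(N\ell^{12}\log\ell)$. The expected number of queries is at most
$$\sum_{i<R}A^{i+1}\le2A^R=\ell^{O(\log\ell)},$$
and each is one shortest path computation by Claim 1(a).

It remains to bound the size of the numbers when the input is rational. Every subproblem comes from a point problem, so its finite initial labels are lines of walks with at most $N$ links, regardless of the depth. Every line formed in COMBINE or SETTLE is then the line of a walk with $O(pN)$ links. An endpoint of $I$ is an initial endpoint, a number from Claim 4, or the intersection of two such lines. Shortest paths are computed only at these values and at midpoints of two of them. The thresholds in Theorem 1 are small rational multiples of round-trip distances at $\lambda_0$. All numbers therefore have encoding length polynomial in that of the input. ■

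## VI. Near-Linear Time When One Metric Is Integral

In Theorem 3, only the queries exceed near-linear time, because even a very small subproblem must query the whole network. When one metric is integral, a subproblem can do most of its searching with queries of its own.

**Theorem 4:** Suppose that costs and delays are positive, and that either all delays or all costs are integers at most $U$. The other metric and $T$ may be real. Then RELAX-CSP and DUAL-RELAX-CSP can be solved exactly by a Las Vegas algorithm in expected time $O(m\log^{12}m\,\log(mU))$.

***Proof:*** Consider a subproblem with at most $k$ nodes produced by Theorem 2. Every piece of a finite $F_v$ is the line of a walk with at most $2N$ links.

If delays are integral, let $\Phi^+(\lambda)$ be the sum of the slopes of the finite functions $F_v$ immediately to the right of $\lambda$. Otherwise, let it be minus the sum of the corresponding intercepts. Define $\Phi^-$ in the same way from the pieces to the left. At a positive breakpoint, the slope of a concave function strictly decreases and its intercept strictly increases. In both cases, therefore, $\Phi^+$ is a nonincreasing integer-valued step function whose values differ by at most $2N^2U$. Moreover, the subproblem is solved exactly when
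$$\Phi^+(\alpha)-\Phi^-(\beta)=0. \tag{6}$$
Either function can be evaluated in $O(k\ell)$ time by lexicographic Dijkstra.

Suppose the difference in (6) is positive. Put
$$\sigma=\tfrac12\bigl(\Phi^+(\alpha)+\Phi^-(\beta)\bigr),\qquad \mu=\min\{\lambda\in I:\Phi^+(\lambda)\le\sigma\}.$$
Then $\mu$ is interior to $I$ and is a breakpoint of some $F_v$. For interior $\lambda$, we have $\lambda\le\mu$ exactly when $\Phi^-(\lambda)>\sigma$. So a query for the hidden point $\mu$ takes only $O(k\ell)$ time.

Solve the subproblem recursively with hidden point $\mu$, using a separate copy of $I$. Since $\mu$ is a breakpoint, it is the left endpoint of the resulting interval. Now make one query at $\mu$ in the calling search. If $\mu$ replaces $\alpha$, the new value of $\Phi^+(\alpha)$ is at most $\sigma$. If it replaces $\beta$, the new value of $\Phi^-(\beta)$ exceeds $\sigma$. Either way, the integer difference in (6) is at least halved. The subproblem is thus solved for the calling search after at most
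$$B=\lceil\log_2(2N^2U)\rceil+1$$
recursive searches and $B$ queries of the calling search.

Let $\tau(h)$ be the worst expected time of this method, including queries, for a label problem with at most $h$ nodes whose queries take $O(h\ell)$ time. Apply Theorem 2 with $k=\max\{1,\lfloor h/(2AB)\rfloor\}$, so that $h/k\le4AB$. If $k=1$, the subproblems need no search. Otherwise $k\le h/(2AB)$. In both cases
$$\tau(h)\le AB\,\tau\bigl(\lfloor h/(2AB)\rfloor\bigr)+O(A^2Bh),$$
where $\tau(0)=\tau(1)=0$. Induction gives $\tau(h)=O(A^2Bh)$.

The point problem at $s$ on $V$, with hidden point $\lambda^*$, has queries of cost $O(N\ell)$. It is therefore solved in expected time $O(N\ell^{12}\log(NU))$. We recover $\lambda^*$ and the primal solution as in Theorem 3. ■

## VII. Summary

We have reduced a parametric shortest path problem to polylogarithmically many problems of any prescribed smaller size. The reduction rests on a decomposition that cuts minimal paths into few pieces, and on the fact that solving the point problems at a few random nodes leaves few unsettled nodes in every other point problem.

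For positive real costs and delays and one constraint, this lowers the strongly polynomial bound $O((m+n\log n)^2)$ of [17] to expected time $m(\log m)^{O(\log\log m)}$. When one metric consists of polynomially bounded integers, the expected time is near-linear. The results are asymptotic, and we have not optimized constants or logarithmic exponents. We leave open whether the bounds can be achieved deterministically, and whether near-linear time is possible when both metrics are real.
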